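# How Many Stages Does a Loss Curve Law Need? Tight Bounds for Bottom-Up Prediction Across Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Power Law of Luo et al. (2025) was derived bottom-up: its form was read off from learning rate schedules with a few constant stages and then extrapolated to general schedules. We determine how accurate any such extrapolation can be for SGD. A predictor receives the expected loss curves of *all* decay schedules with at most $k$ stages and learning rates at most $\eta$, and must predict the loss of another decay schedule.

For normalized quadratic problems with minibatch noise and $\eta\le1/32$, the optimal worst-case error is $(\Theta(\eta)/k)^k$. An explicit formula attains it in every dimension and for every horizon. The lower bound comes from two linear regression problems whose $k$-stage loss curves coincide exactly.

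For well-conditioned strongly convex losses with isotropic Gaussian noise of total variance $\sigma^2$, started at the scale of the noise floor, the optimal error is $\Theta(\eta\sigma^2/k^2)$. This holds for long cosine, linear and stable-decay schedules when the curvature is of the order of the inverse learning rate sum. Here no formula improves, beyond a constant factor, on running one staircase approximation of the target. For smooth nonconvex losses with a single critical point and long horizons, the error is $\Omega(\eta\sigma^2)$ for every $k$, the order of the entire loss reduction due to decay.

## 1 Introduction

A schedule-aware scaling law predicts the training loss from the whole learning rate (LR) schedule. A prominent example is the Multi-Power Law (MPL) of Luo et al. (2025):

$$
\mathcal L(t)\approx L_0+A(S_1(t)+S_W)^{-\alpha}-B\sum_{j=1}^t(\eta_{j-1}-\eta_j)\,G\big(\eta_j^{-\gamma}S_j(t)\big).
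$$

Here $S_j(t)=\sum_{\tau=j}^t\eta_\tau$, $S_W$ is the LR sum of the warmup, and $G(x)=1-(Cx+1)^{-\beta}$. The last sum is the *loss reduction term*.

Luo et al. reach this formula in three steps. They measure the response to one LR drop in two-stage schedules. They check on a multi-stage schedule that the response depends little on the earlier LRs, which they call the *prefix*. They then add up the responses to cover general schedules. They also prove a version of the law for quadratic losses with additive Gaussian noise, with a remainder that includes $O(\eta_{\max}^2)$. They name prefix independence as a possible source of error and leave the analysis of non-quadratic losses open.

One could refine the law by measuring prefix effects on schedules with more stages. This leads to the question we study: *given the loss curves of all schedules with at most $k$ stages, how accurately can any formula predict the loss of a general decay schedule?*

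**Our Contribution: The Limits of Bottom-Up Prediction.** Let $\eta$ be the peak LR, $T$ the number of steps of the target schedule, $S$ its LR sum, and $\sigma^2$ the additive noise variance. All results concern SGD.

| Problem class | Optimal error from $k$-stage curves | Conditions |
|---|---|---|
| Quadratic, minibatch noise | $(\Theta(\eta)/k)^k$ | unit normalization, $\eta\le1/32$, worst schedule |
| Strongly convex, isotropic Gaussian noise | $\Theta(\eta\sigma^2/k^2)$ | fixed decay shape, $T\gtrsim k^4$, curvature $\asymp1/S$, initial loss $O(\eta\sigma^2)$ |
| 1-smooth with one critical point, isotropic Gaussian noise | $\Omega(\eta\sigma^2)$ | fixed decay shape, $\eta\le1$, $S\gtrsim k^4$ |

1. We derive an exact expansion of the loss in the LR drops, in which the terms of order $j$ use only $(j+1)$-stage schedules (Section 3).
2. We show that truncating this expansion is optimal for quadratic problems, up to a factor $C^k$. In particular, the optimal two-stage error is $\Theta(\eta^2)$, and no fixed number of stages determines the loss of every linear regression problem (Section 4.1).
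3. We show that the picture changes as soon as the loss is not quadratic. Additional stages no longer improve the order in $\eta$, and relative accuracy $\varepsilon$ at the scale $\eta\sigma^2$ requires $\Theta(\varepsilon^{-1/2})$ stages. Without convexity, no fixed number of stages gives small relative error (Section 4.2).

## 2 Preliminary

**Schedules.** Fix $\eta>0$. A schedule is a sequence $E=(\eta_1,\dots,\eta_T)$ with $\eta\ge\eta_1\ge\dots\ge\eta_T>0$. We write $s_t=\sum_{\tau\le t}\eta_\tau$ and $S=s_T$. The *profile* $v_E$ is the function on $(0,S]$ equal to $\eta_t$ on $(s_{t-1},s_t]$. The set $\mathcal E_k$ consists of all schedules, of any length including zero, with at most $k$ distinct LRs. We do not model warmup.

**Decay Shapes.** A *decay shape* is a continuous nonincreasing function $\zeta:[0,1)\to(0,1]$ that is $C^\infty$ with negative derivative on some interval. It defines the schedule $E_{\zeta,T}$ by $\eta_t=\eta\,\zeta((t-1)/T)$. Cosine decay, linear decay and the post-warmup part of Warmup-Stable-Decay are examples.

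**Bottom-Up Laws.** A *problem* consists of a loss $\mathcal L$, a stochastic gradient oracle and an initial point $\theta_0$. SGD iterates $\theta_t=\theta_{t-1}-\eta_tg_t$, and we write $L(E)=\mathbb E\,\mathcal L(\theta_T)$.

The *$k$-stage table* of a problem is $(L(E'))_{E'\in\mathcal E_k}$. It contains whole loss curves, because $\mathcal E_k$ is closed under truncation. A *$k$-stage law* is any map from a table and a target schedule $E$ to a prediction.

For a class of problems, take the minimax prediction error when each table entry may be perturbed by at most $\varepsilon$. We define $\mathrm{Err}_k(E)$ as its limit as $\varepsilon\downarrow0$. Our classes contain problems of every dimension.

The symbols $c,C$ denote positive constants that may change between occurrences. They are absolute in upper bounds and depend only on $\zeta$ in lower bounds.

## 3 Derivation of a $k$-Stage Law

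### 3.1 Matching Learning Rate Sums

Consider a nonincreasing step function $v$ with values $a_1,\dots,a_m$ on intervals of lengths $\ell_1,\dots,\ell_m$. It describes a schedule with $\ell_i/a_i$ steps in stage $i$. These numbers need not be integers, so we extend $L$ in each stage length by Newton's series

$$
F(n+\vartheta)=\sum_{j\ge0}\binom{\vartheta}{j}(\mathrm D^jF)(n),\qquad 0\le\vartheta<1,
$$

where $\mathrm DF(n)=F(n+1)-F(n)$. Call the result $J(v)$. It depends only on the $m$-stage table, and $J(v_E)=L(E)$. Appendix A shows that $J$ is well defined for the quadratic problems of Section 4.1.

### 3.2 Expanding the Dependence on the Prefix

Fix $E$ and a tuple $\mathbf t=(t_1<\dots<t_j)$ in $\{2,\dots,T\}$. Put $t_{j+1}=T+1$ and $I_i=(s_{t_i-1},s_{t_{i+1}-1}]$. For a profile $v$ and $e\in\{0,1\}^j$, let $v_{\mathbf t,e}$ equal $v$ before $I_1$ and equal $\eta_{t_i-e_i}$ on $I_i$. Define

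$$
\Delta_{\mathbf t}(v)=\sum_{e\in\{0,1\}^j}(-1)^{e_1+\dots+e_j}J(v_{\mathbf t,e}),\qquad \Delta_\emptyset(v)=J(v).
$$

Writing $\eta_1$ also for the constant profile on $(0,S]$, our law is

$$
\widehat L_k(E)=\sum_{|\mathbf t|<k}\Delta_{\mathbf t}(\eta_1).\tag{1}
$$

Every profile in (1) is nonincreasing and has at most $k$ stages.

**Lemma 1.** $L(E)-\widehat L_k(E)=\sum_{|\mathbf t|=k}\Delta_{\mathbf t}(v_E)$.

*Proof.* Let $v^{(t)}$ follow $v_E$ up to $s_t$ and stay at $\eta_t$ afterwards. For $2\le t_0<t_1$, the definitions give
$$\Delta_{\mathbf t}(v^{(t_0)})-\Delta_{\mathbf t}(v^{(t_0-1)})=\Delta_{(t_0,\mathbf t)}(v_E).$$
Summing over $t_0$ yields
$$\Delta_{\mathbf t}(v_E)=\Delta_{\mathbf t}(\eta_1)+\sum_{2\le t_0<t_1}\Delta_{(t_0,\mathbf t)}(v_E).$$
Apply this identity $k$ times, starting from $\mathbf t=\emptyset$. ∎

The profiles $v^{(t)}$ are the auxiliary processes of Luo et al., and the case $k=1$ is their telescoping decomposition. Lemma 1 applies the same decomposition repeatedly to the prefix. If two-stage profiles obey the MPL with $\gamma=0$ and $\eta_0=\eta_1$, then $\widehat L_2$ is exactly that law.

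## 4 How Far Can a Bottom-Up Law Go?

### 4.1 Quadratic Losses

**Assumption 1.** The loss is $\mathcal L(\theta)=\frac12\theta^\top H\theta$, and $\|\theta_0\|\le D$. The gradient is $g_t=\widehat H_t\theta_{t-1}+\xi_t$, where the pairs $(\widehat H_t,\xi_t)$ are i.i.d. and satisfy
$$0\preceq\widehat H_t\preceq I,\qquad \mathbb E\widehat H_t=H,\qquad \mathbb E[\xi_t\mid\widehat H_t]=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2.$$

After rescaling and translation, this covers the additive-noise model of Luo et al. It also covers well-specified linear regression with bounded features and any batch size. No spectral decay is assumed.

**Theorem 1.** Under Assumption 1, if $\eta\le1/32$, then for every schedule $E$ and every $k\ge1$,

$$
|L(E)-\widehat L_k(E)|\le(D^2+\sigma^2)\,\frac{\big(32(\eta_1-\eta_T)\big)^k}{k!}.
$$

The next theorem shows that both the power of $\eta$ and the factorial are optimal.

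**Theorem 2.** Let $\zeta$ be a decay shape, $k\ge1$ and $\eta\le1/32$. Suppose that $E_{\zeta,T}$ has LR sum $S\ge Ck^2$. There are a distribution of features $x$ in the unit ball of $\mathbb R^{6k+2}$ and two initial points $\theta_0^\pm$ in the unit ball such that single-sample SGD on $\frac12\mathbb E(x^\top\theta)^2$ satisfies

$$
L_+(E')=L_-(E')\ \text{ for all }E'\in\mathcal E_k,
\qquad
|L_+(E_{\zeta,T})-L_-(E_{\zeta,T})|\ge\frac1S\Big(\frac{c\eta}{k}\Big)^k.
$$

The proofs are in Appendices A and B. Any $k$-stage law misses one of the two values in Theorem 2 by at least half their difference. Taking $S\asymp k^2$, we obtain for the class with $D=\sigma=1$

$$
(c\eta/k)^k\le\sup_E\mathrm{Err}_k(E)\le(C\eta/k)^k.
$$

Thus prefix independence, in the form $\widehat L_2$, is correct up to $O(\eta^2)$ throughout this class. With minibatch noise, no other use of two-stage curves improves that order in the worst case.

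### 4.2 Beyond Quadratic Losses

We now return to additive Gaussian noise and relax the form of the loss.

**Assumption 2.** The loss $\mathcal L\in C^2(\mathbb R^d)$ is minimized at $0$, with $\mathcal L(0)=0$ and $\frac\lambda2I\preceq\nabla^2\mathcal L\preceq3\lambda I$. Moreover, $\|\theta_0\|\le D$ and $g_t=\nabla\mathcal L(\theta_{t-1})+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2I/d)$ and $\sigma>0$.

**Theorem 3.** Let $\lambda\eta\le1/3$. For every schedule $E$ and every $k\ge1$, there is a schedule $E'\in\mathcal E_k$, depending only on $E,k,\lambda,\eta$, such that every problem satisfying Assumption 2 has

$$
|L(E)-L(E')|\le C(\eta\sigma^2+\lambda D^2)\big(k^{-2}+\sqrt{\lambda\eta}\big).
$$

This predictor simply reads one entry of the table. In the worst case, the rest of the table does not improve its rate.

**Theorem 4.** Let $\zeta$ be a decay shape, $k\ge1$, $\sigma>0$, $T\ge Ck^2$ and $d\ge Ck^4\log T$. Let $S$ be the LR sum of $E=E_{\zeta,T}$, and put $\lambda=1/S$.

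**(a)** There are two problems satisfying Assumption 2 with $\lambda D^2=3\eta\sigma^2$ such that

$$
\sup_{\mathcal E_k}|L_+-L_-|\le C\eta\sigma^2e^{-cd/k^4},
\qquad
|L_+(E)-L_-(E)|\ge\frac{c\,\eta\sigma^2}{k^2}.
$$

**(b)** With the same noise and initial point, there are two smooth losses with $\|\nabla^2\mathcal L_\pm\|\le Ck^4/S$, each having its global minimizer as its only critical point, such that

$$
\sup_{\mathcal E_k}|L_+-L_-|\le\eta\sigma^2e^{Ck^4-cd/k^4},
\qquad
|L_+(E)-L_-(E)|\ge c\,\eta\sigma^2.
$$

The proofs are in Appendices C and D. Here $\lambda\eta\asymp1/T$. Letting $d\to\infty$ in part (a) and applying Theorem 3 gives, for that class,

$$
\mathrm{Err}_k(E_{\zeta,T})=\Theta(\eta\sigma^2/k^2)\qquad\text{when }T\ge Ck^4.
$$

For comparison, the whole loss reduction term in the quadratic model of Luo et al. is at most $\eta\sigma^2/4$. For fixed $k$, part (a) therefore gives an error of leading order. In part (b) the losses are 1-smooth once $S\ge Ck^4$, and the error does not decrease with $k$.

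## 5 Related Work

**Schedule-Aware Loss Laws.** Tissue et al. (2024) and Luo et al. (2025) proposed empirical laws for whole loss curves, and Qiu et al. (2025) modeled schedule effects through gradient noise. Li et al. (2025) proved a functional scaling law, up to constant factors, for power-law kernel regression. Li et al. (2026) and Bordelon and Mori (2026) derived optimal schedules in such models. Schaipp et al. (2025) and Bu et al. (2026) described loss curves through convex optimization bounds. These works study particular formulas or models. We know of no earlier minimax bounds for prediction from schedules with a limited number of stages.

**Identification from Simple Inputs.** The closest earlier question is that of Sontag, Wang and Megretski (2009). For generic bilinear systems of a given dimension, they show that constant inputs do not identify the system, whereas pulses of varying width do. Our results are worst-case and quantitative, hold for every number of stages, and concern systems realized by SGD.

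**Techniques.** Expansion (1) extends the telescoping argument of Luo et al. and resembles an anchored decomposition (Kuo et al., 2010). Appendix A uses the perturbation method of Miyadera (1966). The matrices in Appendix B form a diamond chain with Aharonov–Bohm cages (Vidal et al., 1998, 2000). We embed this chain in linear regression so that the LR controls the position of the cages. Appendix C uses the gradient estimate of Bakry and Émery (1985) and the shift coupling of Wang (2014). Hiding a perturbation where no experiment observes it, as in Appendix D, is a classical lower bound strategy (Nemirovski and Yudin, 1983).

## 6 Conclusions

On quadratic problems, each additional stage gains one power of the peak LR, and (1) achieves the optimal rate. On the strongly convex class of Section 4.2, the gain is only $k^{-2}$, and a single staircase run achieves it. Without convexity, the worst-case error does not vanish as $k$ grows.

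These are worst-case results for SGD. The hard problems depend on the target schedule, and Theorem 3 requires isotropic noise and a bounded condition number. Our results do not contradict the accuracy of the MPL on language models, whose reported fits also use a cosine run. They show that smoothness and strong convexity alone cannot justify passing from a fixed number of stages to general schedules at leading order.

## Appendix A: Proof of Theorem 1

We represent $J$ exactly by a differential equation, bound it for complex profiles, and apply Cauchy's estimate.

Define $\mathcal AV=HV+VH$, $\mathcal MV=\mathbb E[\widehat HV\widehat H]$, $\Sigma=\mathbb E\,\xi\xi^\top$ and $\mathcal K_a=\mathcal A-a\mathcal M$. In the trace norm $\|\cdot\|_1$, we have $\|\mathcal A\|\le2$ and $\|\mathcal M\|\le1$. A step with LR $a$ maps $V=\mathbb E\,\theta\theta^\top$ to $V+a(-\mathcal K_aV+a\Sigma)$.

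Regard this as a linear map $\mathcal T_a$ on pairs $(V,1)$. The powers $(\mathcal T_a-I)^j$ are $O((3a)^j)$, uniformly over the class for fixed $D,\sigma$. Hence Newton's series converges uniformly and computes $\mathcal T_a^x=\exp(x\log\mathcal T_a)$. With $\varphi(z)=-\log(1-z)/z$, it follows that $J(v)=\frac12\operatorname{tr}(HV(S))$, where

$$
V'(s)=\varphi\big(v(s)\mathcal K_{v(s)}\big)\big(-\mathcal K_{v(s)}V(s)+v(s)\Sigma\big),\qquad V(0)=\theta_0\theta_0^\top.\tag{2}
$$

Uniform convergence also means that finitely many table entries approximate (1) to any desired accuracy. Theorem 1 therefore bounds $\mathrm{Err}_k$ as defined in Section 2.

Equation (2) extends $J$ to complex step functions with $|v|\le r:=1/16$. The extension is holomorphic in the values of $v$.

**Lemma 2.** If $|v|\le r$, then $|J(v)|\le D^2+\sigma^2$.

*Proof.* For a linear map $w$ on real symmetric matrices, set
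$$[w]=\sup_{\|V\|_1\le1}\int_0^\infty\|we^{-s\mathcal A}V\|_1\,ds.$$

For $V\succeq0$, we have $\|\mathcal MV\|_1\le\operatorname{tr}(HV)$ because $\widehat H^2\preceq\widehat H$. Also $\int_0^\infty\operatorname{tr}(He^{-s\mathcal A}V)\,ds\le\frac12\operatorname{tr}V$. Splitting a general $V$ into positive and negative parts gives

$$
[\mathcal M]\le\tfrac12,\qquad\int_0^\infty|\operatorname{tr}(He^{-s\mathcal A}V)|\,ds\le\tfrac12\|V\|_1.\tag{3}
$$

Since $\|H^je^{-sH}\|\le\min(1,s^{-j})$ for $j\le2$, we have $\|\mathcal A^2e^{-s\mathcal A}\|\le4\min(1,s^{-2})$, so $[\mathcal A^2]\le8$. A nonempty word $w\ne\mathcal A$ of length $n$ in $\mathcal A,\mathcal M$ is either $\mathcal A^n$ or of the form $w'\mathcal M\mathcal A^j$. In both cases $[w]\le2^{n+1}$.

Expand (2) as
$$V'=-\mathcal AV+\sum_{w\ne\mathcal A}c_w(v)\,wV+\Gamma(v).$$
A word of length $n$ with $m$ letters $\mathcal M$ has $|c_w|\le r^{n-1+m}/n$. Therefore

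$$
\sum_{w\neq \mathcal A}\sup|c_w|\,[w]\le\frac r2+\sum_{n\ge2}\frac{r^{n-1}(1+r)^n2^{n+1}}n<\frac12.\tag{4}
$$

Likewise, $\Gamma(v)=\sum_ib_i(v)\Sigma_i$ for fixed real symmetric matrices $\Sigma_i$, with
$$\sum_i\sup|b_i|\,\|\Sigma_i\|_1\le\frac{r\sigma^2}{1-r(2+r)}\le\sigma^2.$$

Now iterate Duhamel's formula around $e^{-s\mathcal A}$. In each term, bound the scalar coefficients by their suprema and integrate the gaps between successive insertion times over $[0,\infty)$.

By (4), the terms that start from $V(0)$ and contain $j$ words contribute at most $2^{-j}D^2$ to $|\operatorname{tr}(HV(S))|$. Terms that start from $\Gamma$ have one more free time variable. We take it to be the gap before $S$ and apply (3), so those with $j$ words contribute at most $2^{-j-1}\sigma^2$. Summing over $j\ge0$ proves the lemma. ∎

*Proof for Theorem 1.* Fix $\mathbf t$ with $|\mathbf t|=k$. Keep the prefix $v_E$ and regard $J$ as a function of the values $a_1,\dots,a_k$ on $I_1,\dots,I_k$. These intervals are disjoint, so Lemma 2 applies on the polydisc of radius $1/32$ around any point of $[0,1/32]^k$. Cauchy's estimate gives $|\partial_1\cdots\partial_kJ|\le32^k(D^2+\sigma^2)$ at such points. Hence

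$$
|\Delta_{\mathbf t}(v_E)|\le32^k(D^2+\sigma^2)\prod_{i=1}^k(\eta_{t_i-1}-\eta_{t_i}).
$$

The products sum over $\mathbf t$ to at most $(\eta_1-\eta_T)^k/k!$. Lemma 1 finishes the proof. ∎

## Appendix B: Proof of Theorem 2

We first build a linear system in which a signal can advance only when the LR changes. We then realize it by linear regression. Put $n=3k+1$, $p=k/S$ and $\kappa=1/400$.

### B.1 A Chain of Cages

Give $\mathbb R^n$ the orthonormal basis $l_i,o_i,r_i$ for $0\le i\le k$, omitting $l_0$ and $r_k$. Call $W_i=\operatorname{span}(l_i,o_i,r_i)$ the $i$-th *cage*. Let $Z$ be the adjacency matrix of the disjoint paths $l_i-o_i-r_i$. Define

$$
\Omega r_{i-1}=l_i,\qquad\Omega l_i=-r_{i-1},\qquad\Omega o_i=0,\qquad Z'=\Omega Z-Z\Omega.
$$

The matrix $Z$ exchanges $\operatorname{span}(o_i)_i$ with its orthogonal complement, on which $e^{\omega\Omega}=\cos\omega\,I+\sin\omega\,\Omega$. Therefore

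$$
e^{\omega\Omega}Ze^{-\omega\Omega}=\cos\omega\,Z+\sin\omega\,Z'.\tag{5}
$$

In particular, $\|Z'\|=\|Z\|\le\sqrt2$. For a parameter $\mu$, set

$$
M_\mu(a)=(1-2pa+25\kappa pa^2)I+pa(Z+\kappa\mu aZ'),
$$
$$
\Psi_E(\mu)=o_k^\top M_\mu(\eta_T)\cdots M_\mu(\eta_1)\,o_0.
$$

**Lemma 3.** For every $E'\in\mathcal E_k$, the function $\Psi_{E'}$ vanishes identically. For $E=E_{\zeta,T}$, some $\mu\in[1/2,1]$ satisfies $|\Psi_E(\mu)|\ge(c\eta/k)^k$.

*Proof.* Let $\omega_t=\arctan(\kappa\mu\eta_t)$ and $\phi_t=\omega_{t-1}-\omega_t$. By (5), $M_\mu(\eta_t)=e^{\omega_t\Omega}D_te^{-\omega_t\Omega}$, where

$$
D_t=(1-2p\eta_t+25\kappa p\eta_t^2)I+p\eta_t\sqrt{1+\kappa^2\mu^2\eta_t^2}\;Z.
$$

The rotations fix $o_0$ and $o_k$, so

$$
\Psi_E(\mu)=o_k^\top D_Te^{\phi_T\Omega}D_{T-1}\cdots e^{\phi_2\Omega}D_1o_0.\tag{6}
$$

Each $D_t$ preserves every cage, and each rotation maps $W_i$ into $W_{i-1}+W_i+W_{i+1}$. A $k$-stage schedule has at most $k-1$ nontrivial rotations, so it cannot carry $W_0$ to $W_k$. This proves the first claim.

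For the second claim, expand the exponentials in (6). Only terms with at least $k$ factors $\Omega$ survive. For complex $|\mu|\le100$, we have $\|D_t\|\le1+2p\eta_t$ and $\sum_t|\phi_t|\le\eta$. Thus
$$|\Psi_E(\mu)|\le e^{2k}\sum_{m\ge k}\eta^m/m!.$$
Consequently $g(\mu)=\Psi_E(\mu)/\mu^k$ is holomorphic, and $|g|\le(C\eta/k)^k$ on this disc by the maximum principle.

The value $g(0)$ collects the terms with exactly $k$ factors $\Omega$. Each factor must act as $r_{i-1}\mapsto l_i$, with weight $\kappa(\eta_{t-1}-\eta_t)\ge0$. At $\mu=0$ we also have, entrywise,
$$D_t\ge(1-2p\eta_t)(I+p\eta_tZ)\ge0.$$
So all terms in $g(0)$ are nonnegative.

Take an interval on which $\zeta\ge c$ and $\zeta'\le-c$, and divide its steps into $3k$ nearly equal consecutive blocks. In each block, $\sum p\eta_t\ge c$ and $\sum(\eta_{t-1}-\eta_t)\ge c\eta/k$. Keep only the terms that follow
$$o_0\to r_0\to l_1\to o_1\to\dots\to o_k$$
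with one move in each block. Since $\prod_t(1-2p\eta_t)\ge e^{-4k}$, they give $g(0)\ge(c\eta/k)^k$.

Let $g_m$ be the Taylor polynomial of $g$ of degree $m$. On $|\mu|\le1$, we have $|g-g_m|\le100^{-m}(C\eta/k)^k$. The extremal property of Chebyshev polynomials gives $|g_m(0)|\le6^m\max_{[1/2,1]}|g_m|$. Hence

$$
\max_{[1/2,1]}|g|\ge6^{-m}(c\eta/k)^k-100^{-m}(C\eta/k)^k.
$$

Choose $m$ to be a large constant multiple of $k$, and use $\mu^k\ge2^{-k}$. ∎

### B.2 Realization by Linear Regression

*Proof for Theorem 2.* Fix $\mu$ from Lemma 3. Choose an orthonormal eigenbasis of $2I-Z$ in which every vector lies in one cage, and use coordinates in this basis from now on. The eigenvalues $a_j$ lie in $[1/2,4]$. The matrix $Z'$ connects only adjacent cages, so it has zero diagonal and at most six nonzero entries per row. Thus $\sum_l|Z'_{jl}|\le\sqrt{12}<4$.

**Removing signs.** Replace each coordinate $j$ by two coordinates. Choose $\vartheta_j\in[\pi/6,\pi/3]$ with
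$$\cos\vartheta_j-\sin\vartheta_j=\frac{(o_k)_j}{6a_j}.$$
This is possible because the right side has absolute value at most $1/3$. Put $P_j=(\cos\vartheta_j,-\sin\vartheta_j)^\top$ and $Q_j=(\sin\vartheta_j,\cos\vartheta_j)^\top$. Define a symmetric $2n\times2n$ matrix $N$ by the blocks

$$
N_{jl}=\mu Z'_{jl}P_jP_l^\top+3|Z'_{jl}|Q_jQ_l^\top.
$$

The entries of $P_j$ and $Q_j$ have absolute values in $[1/2,\sqrt3/2]$. So $N$ is entrywise nonnegative, with zero diagonal and row sums $n_\alpha\le24$. Since $P_l\perp Q_l$, the embedding $\iota(v)=(v_jP_j)_j$ satisfies $N\iota(v)=\iota(\mu Z'v)$.

**The features.** We construct $x\in\mathbb R^{2n}$, with law invariant under sign changes of coordinates, such that

$$
\mathbb Ex_\alpha^2=pa_j/2\quad(\alpha\text{ in block }j),\qquad
\mathbb Ex_\alpha^2x_\beta^2=\kappa p(N+25I)_{\alpha\beta}.
$$

All signs below are independent and uniform. For each $\alpha<\beta$, take $x=(\pm e_\alpha\pm e_\beta)/\sqrt2$ with probability $4\kappa pN_{\alpha\beta}$. This gives the off-diagonal fourth moments. The second and fourth moments of $x_\alpha$ still missing are

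$$
m_2=pa_j/2-2\kappa pn_\alpha\in[p/8,2p],\qquad m_4=\kappa p(25-n_\alpha)\in[\kappa p,p/16].
$$

Supply them by taking $x=\pm\sqrt{m_4/m_2}\,e_\alpha$ with probability $m_2^2/m_4\le1600p$. The total probability used is $O(kp)$, which is at most $1$ when $S\ge Ck^2$. Otherwise take $x=0$. In every case $\|x\|\le1$.

**The dynamics.** By sign symmetry, a step with LR $a$ updates $q=(\mathbb E\theta_\alpha^2)_\alpha$ by

$$
q_\alpha\mapsto(1-2a\,\mathbb Ex_\alpha^2)q_\alpha+a^2\sum_\beta\mathbb E[x_\alpha^2x_\beta^2]\,q_\beta.
$$

This linear map sends $\iota(v)$ to $\iota(M_\mu(a)v)$. The loss is the linear functional $\frac12\sum_\alpha\mathbb E[x_\alpha^2]q_\alpha$. By the choice of $\vartheta_j$, its value at $\iota(v)$ is $\frac p{24}o_k^\top v$.

Choose $\theta_0^\pm$ with squared coordinates $(\mathbf 1\pm\iota(o_0))/(4n)$. Both points lie in the unit ball, and for every schedule $E'$,

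$$
L_+(E')-L_-(E')=\frac p{48n}\Psi_{E'}(\mu).
$$

Since $p/(48n)\ge1/(192S)$, Lemma 3 proves the theorem. ∎

## Appendix C: Proof of Theorem 3

**Normalization.** In this appendix and the next, write $\theta=\sqrt{\eta\sigma^2/\lambda}\,X$ and $\mathcal L(\theta)=\eta\sigma^2f(X)$. Put $h=\lambda\eta$ and $h_t=\lambda\eta_t$. We now let $s_t=\sum_{\tau\le t}h_\tau$, and we rescale the profile to take the values $v_t=\eta_t/\eta\le1$. SGD becomes

$$
X_t=X_{t-1}-h_t\nabla f(X_{t-1})+\sqrt{h_tv_t/d}\;Z_t,\qquad Z_t\sim\mathcal N(0,I).\tag{7}
$$

Assumption 2 gives $\frac12I\preceq\nabla^2f\preceq3I$. Let $M=1+\|X_0\|^2$, and let $S$ denote the normalized final time. By mollification, we may assume that $f$ is smooth with bounded derivatives of every order at least two. Our estimates use only the Hessian bounds.

For a nonincreasing step function $v:(0,S]\to(0,1]$, define

$$
dY_s=-\nabla f(Y_s)\,ds+\sqrt{v(s)/d}\;dW_s,\qquad Y_0=X_0,\qquad\mathcal J(v)=\mathbb Ef(Y_S).
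$$

**Lemma 4.** Run (7) with $h_t=h\,v(s_{t-1}+)$ until $s_t\ge S$. The expected final loss differs from $\mathcal J(v)$ by at most $CM\sqrt h$.

*Proof.* Extend $v$ by its last value. Interpolate (7) by a process $\widehat X$ driven by $W$, freezing the drift and noise level during each step. Call the frozen profile $\widehat v$. Monotonicity gives $\widehat v\ge v$ and $\int(\widehat v-v)\le h$.

Strong convexity bounds the second moments of both processes by $CM$. Their increments over a time at most $h$ thus have second moments at most $CMh$. Since $(\sqrt{\widehat v}-\sqrt v)^2\le\widehat v-v$, Itô's formula gives

$$
\frac d{ds}\mathbb E\|\widehat X_s-Y_s\|^2\le-\tfrac12\mathbb E\|\widehat X_s-Y_s\|^2+CMh+(\widehat v-v)(s).
$$

Hence $\mathbb E\|\widehat X_s-Y_s\|^2\le CMh$ for all $s$. The run ends within $h$ of $S$, and $|f(x)-f(y)|\le3(\|x\|+\|y\|)\|x-y\|$. Cauchy–Schwarz finishes the proof. ∎

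Let $\psi_s(x)=\mathbb E[f(Y_S)\mid Y_s=x]$, which is smooth in $x$ with derivatives of polynomial growth. With $\Delta$ now denoting the Laplacian, put $K_v(s)=\frac1{2d}\mathbb E\Delta\psi_s(Y_s)$. Itô's formula for $\psi$ along the diffusion $\widetilde Y$ with another profile $\widetilde v$ gives
$$\mathcal J(\widetilde v)-\mathcal J(v)=\frac1{2d}\int_0^S(\widetilde v-v)\,\mathbb E\Delta\psi_s(\widetilde Y_s)\,ds.$$
So along a segment of profiles $v_\alpha$,

$$
\frac d{d\alpha}\mathcal J(v_\alpha)=\int_0^SK_{v_\alpha}(s)\,\partial_\alpha v_\alpha(s)\,ds.\tag{8}
$$

The next lemma controls the variation of $K_v$ without using third derivatives of $f$.

**Lemma 5.** $\int_0^Se^{(S-s)/4}\sqrt{v(s)}\,|K_v'(s)|\,ds\le C\sqrt M$.

*Proof.* Let $\mathcal D=\partial_s-\nabla f\cdot\nabla+\frac v{2d}\Delta$, so that $\mathcal D\psi=0$. Differentiating in $x$ gives

$$
\mathcal D\nabla\psi=\nabla^2f\,\nabla\psi,\qquad
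\mathcal D\Delta\psi=\operatorname{tr}(\nabla^2f\,\nabla^2\psi)+\operatorname{div}(\nabla^2f\,\nabla\psi).\tag{9}
$$

Set $g(s)^2=\mathbb E\|\nabla\psi_s(Y_s)\|^2$ and $m(s)^2=\frac{v(s)}d\mathbb E\|\nabla^2\psi_s(Y_s)\|_F^2$. The first identity and Itô's formula give $(g^2)'\ge g^2+m^2$. Since $g(S)^2\le CM$,

$$
g(s)^2\le CMe^{-(S-s)},\qquad\int_0^Se^{S-s}m(s)^2\,ds\le CM.\tag{10}
$$

To handle the divergence, fix $s>0$ and put $\ell=\min(s,1)$. Let $\phi$ vanish up to time $s-\ell$ and rise linearly to $1$ at time $s$. The process $Y_r+\varepsilon\phi(r)e_i$ solves the same equation as $Y$ after $W$ is shifted by the bounded adapted drift
$$\sqrt{d/v}\,\big(\varepsilon\phi'e_i+\nabla f(Y+\varepsilon\phi e_i)-\nabla f(Y)\big).$$
Apply Girsanov's theorem, differentiate at $\varepsilon=0$, and sum over $i$. For $\Phi=\nabla^2f\,\nabla\psi_s$, this gives

$$
\mathbb E\operatorname{div}\Phi(Y_s)=\mathbb E\Big\langle\Phi(Y_s),\int_0^s\sqrt{d/v(r)}\,\big(\phi'(r)I+\phi(r)\nabla^2f(Y_r)\big)\,dW_r\Big\rangle.
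$$

Since $v(r)\ge v(s)$, the stochastic integral has second moment at most $16d^2/(\ell v(s))$. Also $\|\Phi(Y_s)\|_{L^2}\le3g(s)$.

Now $K_v'=\frac1{2d}\mathbb E\,\mathcal D\Delta\psi$ and $\|\nabla^2f\|_F\le3\sqrt d$. The second identity in (9) therefore yields

$$
\sqrt{v(s)}\,|K_v'(s)|\le\tfrac32m(s)+\frac{6g(s)}{\sqrt{\min(s,1)}}.
$$

Multiply by $e^{(S-s)/4}$ and integrate, using (10) and Cauchy–Schwarz. ∎

*Proof for Theorem 3.* Let $u$ be the normalized profile of $E$. The function
$$\Theta(s)=e^{-(S-s)/4}+1-\sqrt{u(s)}$$
is increasing, with values in $(0,2)$. The preimages of $(2(j-1)/k,2j/k]$ partition $(0,S]$ into at most $k$ intervals. On each of them, $\sqrt u$ varies by at most $2/k$, and $\int e^{-(S-r)/4}dr\le8/k$.

Let $\bar u$ be the average of $u$ on each interval. It is nonincreasing and takes at most $k$ values. Put $N(s)=\int_0^s(u-\bar u)$, which vanishes at all endpoints. If $s$ lies in an interval with right endpoint $b$, then

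$$
0\le N(s)=\int_s^b(\bar u-u)\le\frac4k(b-s)\sqrt{\bar u(s)}.
$$

Since $(b-s)e^{-(S-s)/4}\le8/k$, we obtain $N(s)\le32k^{-2}e^{(S-s)/4}\sqrt{\bar u(s)}$.

The profile $v_\alpha=(1-\alpha)u+\alpha\bar u$ is nonincreasing and at least $\alpha\bar u$. Integrating (8) by parts and applying Lemma 5 gives

$$
|\mathcal J(u)-\mathcal J(\bar u)|\le\int_0^1\!\!\int_0^S|K_{v_\alpha}'|\,N\,ds\,d\alpha\le\frac{C\sqrt M}{k^2}\int_0^1\frac{d\alpha}{\sqrt\alpha}.
$$

The run in Lemma 4 is $E$ when $v=u$. When $v=\bar u$, it is a schedule $E'\in\mathcal E_k$. Apply Lemma 4 to both runs and multiply by $\eta\sigma^2$. ∎

## Appendix D: Proof of Theorem 4

We use the normalization (7) with $\lambda$ equal to the inverse LR sum. The target schedule then ends at time $1$, and $h\asymp1/T$.

Write $X=(x,y,z,w)\in\mathbb R^{d-3}\times\mathbb R^3$. In high dimension, $\|x\|$ measures the recent LR and $z$ acts as a clock. The coordinate $w$ will record deviations from the target schedule. The two losses will differ only where $w$ is close to zero late in training.

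### D.1 Construction

Define $u$ by $u\big(\int_0^r\zeta/\int_0^1\zeta\big)=\zeta(r)$. Riemann sums of the monotone function $\zeta$ have error $O(1/T)$, so the target profile is within $C/T$ of $u$ in $L^1$. Choose $0<a<b<1$ such that $u$ is smooth with $u'\le-c$ on $[a,b]$. For any profile $v$, put

$$
\rho_v(s)^2=e^{-2s}+\int_0^se^{-2(s-r)}v(r)\,dr.
$$

On $[0,1]$, these functions lie in $[1/e,1]$ and are uniformly Lipschitz. Fix a closed interval $\mathcal I\subset(a,b)$ of positive length.

**Lemma 6.** Let $\delta=c_0/k^2$, with $c_0>0$ small enough. If $v$ has at most $k$ stages and is defined up to time $b$, then $|\rho_v-\rho_u|\ge3\delta$ on a subset of $\mathcal I$ of measure at least $|\mathcal I|/2$.

*Proof.* The function $F=e^{2s}(\rho_v^2-\rho_u^2)$ satisfies $F'=e^{2s}(v-u)$. On the part of one stage inside $\mathcal I$, the difference $v-u$ increases with slope at least $c$. Removing an interval of length $2\sqrt\delta$ leaves at most two intervals, on each of which $F'$ has constant sign and $|F'|\ge c\sqrt\delta$.

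If $|\rho_v-\rho_u|<3\delta$, then $|F|\le6e^2\delta$. This therefore happens on a set of measure at most $C\sqrt\delta$ per stage. The total is at most $C\sqrt{c_0}\le|\mathcal I|/2$. ∎

Fix the following smooth functions.

- $\chi_1$ takes values in $[0,1]$, has compact support in $(a,b)$, and equals $1$ near $\mathcal I$.
- $\chi_2$ takes values in $[0,1]$, has compact support in $(b,1)$, and is not identically zero.
- $\mathsf A$ is nondecreasing, equals the identity on $[-1,1]$, and has zero derivative outside $[-2,2]$.
- $\mathsf B$ takes values in $[0,1]$, vanishes on $[-1,1]$, and equals $1$ outside $(-2,2)$.

Let $\epsilon>0$ be a sufficiently small constant depending only on $\zeta$. In this appendix, $c$, $C$ and $O(\cdot)$ do not depend on $\epsilon$, while $C_\epsilon$ may. Put
$$\delta'=\frac{e^{-2}|\mathcal I|}{16}\,\epsilon\delta,\qquad\nu=\epsilon\delta',\qquad\tau=-\log z.$$
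Define

$$
\begin{aligned}
Q&=\tfrac12\|x\|^2+y^2+\tfrac12z^2+\tfrac12w^2,\\
R_1&=-\epsilon\delta^2\,\chi_1(\tau)\,\mathsf A(w/\delta)\,\mathsf B\big((\|x\|-\rho_u(\tau))/\delta\big),\\
R_2&=\epsilon\delta'^2\,\chi_2(\tau)\,\mathsf A\big((y-z^2)/\delta'\big)\,\big(1-\mathsf B(w/\delta')\big),\\
R_3&=\epsilon\,\chi_2(\tau)\,\big(1-\mathsf B(w/\delta')\big).
\end{aligned}
$$

Each $R_i$ is extended by zero outside the support of its clock cutoff. The function $R_1$ is smooth at $x=0$, since we may assume $2\delta<1/e$.

Set $f_0=Q+R_1$ and $X_0=(e_1,1,1,0)$. We use $f_\pm=f_0\pm R_2$ in part (a) and $f_\pm=f_0\pm R_3$ in part (b). Direct differentiation gives, uniformly in $d$,

$$
\begin{gathered}
\|\nabla R_1\|\le C\epsilon\delta,\qquad\|\nabla R_2\|\le C\nu,\qquad\|\nabla^2R_1\|+\|\nabla^2R_2\|\le C\epsilon,\\
|\partial_zR_3|\le C\epsilon,\qquad\|\nabla R_3\|\le C_\epsilon k^2,\qquad\|\nabla^2R_3\|\le C_\epsilon k^4.
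\end{gathered}\tag{11}
$$

On the supports of the $R_i$, we have $\partial_zf_\pm\ge1/e-C\epsilon>0$. Elsewhere $f_\pm=Q$. Thus $0$ is the only critical point, and by coercivity it is the global minimizer. Together with (11), this verifies the conditions on the losses in both parts.

**Comparison with the quadratic run.** Let $\bar X_t$ be the run on $Q$ with the same schedule and noise as $X_t$. Subtracting the recursions gives

$$
X_t-\bar X_t=(I-h_t\nabla^2Q)(X_{t-1}-\bar X_{t-1})-h_t\nabla(f-Q)(X_{t-1}).\tag{12}
$$

Hence $\|X_t-\bar X_t\|\le\max_{j<t}\|\nabla(f-Q)(X_j)\|$. The same bound holds for each coordinate separately.

For a schedule with profile $v$, call step $t$ *typical* if

$$
|\bar y_t-e^{-2s_t}|\le\nu,\qquad|\bar z_t-e^{-s_t}|\le\nu,\qquad|\bar w_t|\le\nu,
$$

and, when $s_t\le1$, also $\big|\|\bar x_t\|-\rho_v(s_t)\big|\le\nu$.

The vector $\bar X_t$ is Gaussian with covariance at most $I/d$. The means of $\bar y_t$ and $\bar z_t$ are within $Ch$ of the stated values. The recursion
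$$\mathbb E\|\bar x_t\|^2=(1-h_t)^2\,\mathbb E\|\bar x_{t-1}\|^2+h_tv_t(1-3/d)$$
gives $\mathbb E\|\bar x_t\|^2=\rho_v(s_t)^2+O(h+1/d)$.

With large enough constants in the theorem, $1/T$ and $d^{-1/2}$ are small multiples of $\nu$. Gaussian concentration then shows that, for every schedule, each step is atypical with probability at most
$$p_d=Ce^{-cd\nu^2}.$$

### D.2 Schedules with $k$ Stages

Both $R_2$ and $R_3$ are supported in $U=\{\tau\in\operatorname{supp}\chi_2,\ |w|\le2\delta'\}$.

**Lemma 7.** For every schedule in $\mathcal E_k$, the run $X^0$ on $f_0$ satisfies $\Pr(X_t^0\in U)\le Cp_d$ at every step.

*Proof.* By (11) and (12), $\|X_t^0-\bar X_t\|\le C\epsilon\delta$. If $t$ is typical and $s_t\notin[b,1]$, the clock coordinate already excludes $U$.

Suppose $s_t\in[b,1]$. By (12),

$$
w_t=\bar w_t+\epsilon\delta\sum_{j\le t}h_j\Big(\prod_{j<i\le t}(1-h_i)\Big)\,[\chi_1\mathsf A'\mathsf B](X_{j-1}^0),
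$$

where the three functions have the same arguments as in $R_1$. Every summand is nonnegative, and every product is at least $e^{-2}$.

Consider the indices $j$ for which $(s_{j-1},s_j]$ meets the set in Lemma 6. Their total weight $\sum h_j$ is at least $|\mathcal I|/2$. If step $j-1$ is typical for such a $j$, then at $X^0_{j-1}$ we have
$$\chi_1(\tau)=1,\qquad|w|\le\delta,\qquad\big|\|x\|-\rho_u(\tau)\big|\ge3\delta-C\epsilon\delta\ge2\delta.$$
So the bracket equals $1$.

By Markov's inequality, the indices $j\le t$ with $j-1$ atypical have total weight at most $|\mathcal I|/4$, except with probability $Cp_d$. If this holds and $t$ is typical, then
$$w_t\ge e^{-2}\epsilon\delta|\mathcal I|/4-\nu=4\delta'-\nu>2\delta'.$$
Hence $X_t^0\notin U$. ∎

### D.3 Proof for Theorem 4

**Agreement on $\mathcal E_k$.** Couple the run $X^\pm$ on $f_\pm$ with $X^0$ through the same noise, and put $e_t=\|X_t^\pm-X_t^0\|_{L^2}$.

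In part (a), a gradient step on $f_\pm$ contracts distances by $1-h_t/2$. Lemma 7 gives
$$e_t\le(1-h_t/2)e_{t-1}+Ch_t\sqrt{p_d},$$
so $e_t\le C\sqrt{p_d}$ for all $t$.

In part (b), Lemma 7 and (11) give
$$e_t\le(1+C_\epsilon k^4h_t)e_{t-1}+C_\epsilon k^2h_t\sqrt{p_d}.$$
Thus $e_t\le e^{C_\epsilon k^4}\sqrt{p_d}$ while $s_t\le3$. Both clock coordinates always stay within $C\epsilon$ of $\bar z_t$. At a typical step after time $2$, both are below $1/e$, so both runs see only $Q$. From then on,
$$e_t\le(1-h_t)e_{t-1}+C_\epsilon k^2h_t\sqrt{p_d},$$
and the bound persists for all $t$.

The functions $f_\pm$ and $f_0$ differ by at most $C\mathbf 1_U$, and their gradients grow at most linearly. Cauchy–Schwarz and Lemma 7 therefore bound $|\mathbb Ef_\pm(X_t^\pm)-\mathbb Ef_0(X_t^0)|$ by $C\sqrt{p_d}$ in part (a) and by $e^{C_\epsilon k^4}\sqrt{p_d}$ in part (b). For fixed $\epsilon$ we have $\nu\asymp k^{-2}$, so these are the stated bounds on the tables.

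**Separation on the target, part (a).** Suppose that all steps of the target run are typical. We have $\|X_t^\pm-\bar X_t\|\le C\epsilon\delta$, and the target profile is $C/T$-close to $u$. Whenever $\tau\in\operatorname{supp}\chi_1$, it follows that
$$\big|\|x\|-\rho_u(\tau)\big|\le C\epsilon\delta<\delta.$$
So $R_1$ vanishes near every iterate, and (12) improves the comparison to $\|X_t^\pm-\bar X_t\|\le C\nu$.

Since $|\bar w_t|<\delta'$, induction gives $w_t=\bar w_t$ and $x_t=\bar x_t$. Also $|y_t-z_t^2|\le C\nu<\delta'$. Near each iterate, therefore, $R_2=\nu\chi_2(\tau)(y-z^2)$, and

$$
(\partial_y,\partial_z)R_2(X_t^\pm)=\nu\chi_2(s_t)\,(1,-2e^{-s_t})+O(\nu^2).
$$

Solving (12) and using $h\le\nu$ gives

$$
\begin{aligned}
y_T^\pm-\bar y_T&=\mp\nu\int_0^1e^{-2(1-s)}\chi_2(s)\,ds+O(\nu^2),\\
z_T^\pm-\bar z_T&=\pm2e^{-1}\nu\int_0^1\chi_2(s)\,ds+O(\nu^2).
\end{aligned}
$$

All perturbations vanish at the final iterate. Hence

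$$
f_\pm(X_T^\pm)-Q(\bar X_T)=\pm2e^{-2}\nu\int_0^1\big(1-e^{-2(1-s)}\big)\chi_2(s)\,ds+O(\nu^2).
$$

The integral is positive, so $f_+(X_T^+)-f_-(X_T^-)\ge c\nu$.

**Separation on the target, part (b).** Again suppose that all steps are typical. Until the first visit to $U$, the preceding argument shows that $R_1$ vanishes near the iterates. Afterwards, the bound $|z_t-e^{-s_t}|\le C\epsilon$ keeps $\tau>b$, so $R_1$ still vanishes.

As before $w_t=\bar w_t$, so only $z$ is affected. We have $\partial_zR_3(X_t^\pm)=-\epsilon e^{s_t}\chi_2'(s_t)+O(\epsilon^2)$. Solving (12) and integrating by parts gives

$$
f_\pm(X_T^\pm)-Q(\bar X_T)=\mp2e^{-2}\epsilon\int_0^1e^{2s}\chi_2(s)\,ds+O(\epsilon^2).
$$

Thus $f_-(X_T^-)-f_+(X_T^+)\ge c\epsilon$.

**The exceptional event.** Some step of the target run is atypical with probability at most $Tp_d$. By (11), (12) and Gaussian moment bounds, this event contributes at most $C_\epsilon k^4\sqrt{Tp_d}$ to either expected loss. This is negligible compared with $\nu$ when $d$ is a large enough multiple of $k^4\log T$.

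Fixing $\epsilon$ and multiplying the losses by $\eta\sigma^2$ completes the proof. ∎
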